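# Mixup Calibrates Deep ReLU Networks That Memorize Their Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that memorize noisy labels are over-confident, and Mixup is known empirically to reduce this. Existing guarantees concern a linear estimator, or a variant that mixes $d+1$ points in dimension $d$. We prove that ordinary pairwise Mixup calibrates ReLU networks of every depth $L\ge3$, with all layers trained. In a high-dimensional signal-plus-noise model without manifold intrusion, every minimum-norm network that fits the mixed examples recovers the true class probabilities, up to the fitting tolerance. These probabilities may be an arbitrary function of the signal, and no mixing parameter is tuned. Without Mixup the same network converges to an explicit miscalibrated limit, which temperature scaling generally cannot repair. For finitely many clusters, we prove the same recovery for minimizers of the Mixup cross-entropy with label smoothing and weight decay, and we give a multiclass extension. The mechanism is that the first layer maps a test point onto a mixed training example whose mixing weights are the true class probabilities.

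## 1 Introduction

A classifier's confidence is useful only if it matches how often the classifier is right. Large neural networks often fail this test (Guo et al., 2017). Training them with Mixup (Zhang et al., 2018), that is, on convex combinations of pairs of examples and of their labels, often improves matters greatly (Thulasidasan et al., 2019).

Zhang, Deng, Kawaguchi and Zou (2022) asked when and how this happens. Their experiments show that the gain grows with the width and depth of fully connected networks. Their theorems concern a linear plug-in estimator for two Gaussian classes. There Mixup shrinks the weight vector, and some choice of mixing distribution lowers the expected calibration error (ECE). This leaves the question open for the networks themselves. A network that memorizes its labels makes no training errors, so it is unclear what could tell it the correct level of confidence.

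Our **first contribution** is to prove that Mixup gives such networks the correct level. At every depth $L\ge3$, the minimum-norm network fitting the mixed examples recovers the true conditional probability, up to the fitting tolerance (Theorem 3.1). Without Mixup, its ECE approaches the Bayes error as the fit becomes exact (Theorem 3.3). The signal must be strong enough: otherwise Mixup is under-confident by an amount that we compute (Theorem 3.4).

Our **second contribution** treats the penalized objective: Mixup cross-entropy with label smoothing and weight decay. For clustered data, its global minimizers recover the smoothed class probabilities under every Beta mixing distribution (Theorem 4.1).

Our **third contribution** is a multiclass version. If at most $k$ labels can occur in any one cluster, then mixing $k$ points suffices, however large the dimension (Theorem 5.1).

To our knowledge, these are the first consistency theorems for the probabilities output by deep Mixup networks. They describe optimal and near-optimal networks. We do not analyze gradient descent.

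**Outline of the paper.** Section 2 fixes notation. Sections 3, 4 and 5 present the three contributions, and Section 6 discusses limitations. All proofs are in the Appendix.

### 1.1 Related Work

The closest result is due to Chidambaram and Ge (2024). They bound the KL error of any model that fits mixtures of $d+1$ points by a constant, for a family of overlapping classes. They conjecture that the structure of neural networks makes two points enough. We adopt their idea of fitting the mixed labels to a uniform tolerance, and prove a form of their conjecture in high dimension.

Fisher, Meng and Papyan (2024) study Mixup with unconstrained features. They suggest informally that some test features are perturbed features of mixed training points. Our proofs establish such a statement and identify the mixing weights. Guo, Mao and Zhang (2019) introduced manifold intrusion, and Assumption 3.2 is related to the non-collinearity condition of Chidambaram et al. (2022). Oh and Yun (2023) and Zou et al. (2023) analyze the accuracy of Mixup.

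Our data model comes from the literature on benign overfitting (Bartlett et al., 2020). Koehler et al. (2021) control linear interpolators by pairing a sharp norm-based risk bound with a matching construction, and we follow that strategy. Kornowski et al. (2023) and Karhadkar et al. (2024) use norm comparisons to study the accuracy of two-layer networks.

We also use facts about weight norms. Layer balancing is from Neyshabur et al. (2015), and Savarese et al. (2019) computed the two-layer cost of univariate functions. Nakhleh and Nowak (2026) show that large second-order variation requires large norm at any depth; see also Savaré (1996) on positive parts. Lemma A.3 is a version with the exact constant for the functions we need.

## 2 Preliminaries

### 2.1 Notations

The sample $(x_i,y_i)_{i\le n}$ is i.i.d., and $(x,y)$ is an independent test point. Until Section 5, $y\in\{0,1\}$. Expectations $\mathbb E$ are conditional on the sample. Limits are taken as $n\to\infty$, and $o_P(1)$ refers to all randomness present. We write $|\cdot|$ for the Euclidean norm and $C$ for universal constants.

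A network of depth $L$ and width $m$ is
$$f(x)=W_L\phi(\cdots\phi(W_1x+b_1)\cdots)+b_L,\qquad \phi(t)=t_+,$$
with at most $m$ units in each hidden layer. It predicts $p_f=\sigma(f)$, where $\sigma(t)=1/(1+e^{-t})$. We measure its size by
$$R(f)=\sum_l\|W_l\|_F^2,\qquad \Pi(f)=\prod_l\|W_l\|_F,\qquad \bar\Pi(f)=\Pi(f)/\sqrt n .$$

### 2.2 Mixup

For $\lambda\in[0,1]$, let $\tilde x_{ij}(\lambda)=\lambda x_i+(1-\lambda)x_j$ and $\tilde y_{ij}(\lambda)=\lambda y_i+(1-\lambda)y_j$. Label smoothing replaces a label $t$ by $T(t)=\epsilon+(1-2\epsilon)t$. Plain Mixup is the case $\epsilon=0$.

The cross-entropy of a mixed example is smallest when $p_f(\tilde x)=T(\tilde y)$. We say that $f$ **$\tau$-fits** the pair $(i,j)$ if
$$|p_f(\tilde x_{ij}(\lambda))-T(\tilde y_{ij}(\lambda))|\le\tau\quad\text{for all }\lambda\in[0,1].$$

### 2.3 Calibration for classification

With predicted label $\hat y=\mathbf 1\{f(x)>0\}$ and confidence $\hat p=\sigma(|f(x)|)$, the population calibration error is
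$$\mathrm{ECE}(f)=\mathbb E\,\big|\mathbb P(\hat y=y\mid\hat p)-\hat p\big| .$$

## 3 Calibration of Interpolating Networks

### 3.1 Problem set-up

**Definition 3.1 (Signal-plus-noise model).** Fix a compact $\Omega\subset\mathbb R^q$ and any distribution of $(z,y)$ on $\Omega\times\{0,1\}$. Put $\eta(z)=\mathbb P(y=1\mid z)$ and $v_*=\mathbb E[\eta(1-\eta)]$. The input is
$$x=aUz+\xi\in\mathbb R^d .$$
Here $a>0$, the matrix $U$ has orthonormal columns, and $\xi\sim\mathcal N(0,\Sigma)$ is independent of $(z,y)$, with $\operatorname{tr}\Sigma=1$. The quantities $d,a,U,\Sigma$ may depend on $n$. Set
$$\kappa=n\|\Sigma\|_{\rm op},\qquad s=na^2 .$$

For isotropic noise $\kappa=n/d$, and $s$ is the signal-to-noise ratio. We will bound $\mathrm{err}(f)=\mathbb E|p_f(x)-T(\eta(z))|$. This controls calibration, since conditioning on $(x,z)$ and Jensen's inequality give
$$\mathrm{ECE}(f)\le\mathbb E|p_f(x)-\eta(z)|\le\epsilon+\mathrm{err}(f).\tag{1}$$

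**Assumption 3.1.** We have $\kappa\le\kappa_0$ for a small universal constant $\kappa_0$, and $s\to\infty$. The set $\Omega$ has a measurable partition into $o(n)$ cells of diameter $o(s^{-1/2})$.

The partition condition is automatic for finite $\Omega$. It also holds if $\Omega$ lies in a Lipschitz image of $[0,1]^r$ and $s=o(n^{2/r})$.

**Assumption 3.2 (No manifold intrusion).** Distinct probability measures on $\Omega$, each supported on at most two points, have distinct means.

In other words, chords of $\Omega$ meet only at common endpoints. This holds for generic finite sets in $\mathbb R^3$ and for the curve $(t,t^2,t^3)$. It also holds for the image of any compact set under the map listing all monomials of degree at most three. It places no restriction on $\eta$.

**Algorithms.** Fix $\epsilon\ge0$ and $\tau>0$ with $\epsilon+\tau<1/2$. Among networks of depth $L$ and width $m$:

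- $\hat f^{\rm mix}$ minimizes $R$ subject to $\tau$-fitting all pairs $(i,j)$.
- $\hat f^{\rm std}$ minimizes $R$ subject to $\tau$-fitting the pairs $(i,i)$.

For $\epsilon=0$, the second is the usual maximum-margin network. Both memorize every label. Throughout, $L$ is fixed, and in this section $m\to\infty$ at any rate.

Minimizers exist whenever the problem is feasible and every class occurs. Indeed, the weights are bounded on sublevel sets, and the biases can then be taken bounded without changing predictions on the convex hull of the inputs. Our results hold for every minimizer.

### 3.2 Mixup recovers the class probabilities

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $L\ge3$, the network $\hat f^{\rm mix}$ exists with probability tending to one, and*
$$\mathrm{err}(\hat f^{\rm mix})\le\tau+\frac{C\kappa^{1/4}}{\epsilon+\tau}+o_P(1).$$
*If $\eta$ is affine, this holds for every $L\ge2$ and without Assumption 3.2.*

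For plain Mixup with $\kappa\to0$, we obtain $\mathrm{ECE}(\hat f^{\rm mix})\le\tau+o_P(1)$. The bound also covers a large constant ratio $d/n$, and it improves as that ratio grows.

The theorem follows from a bound that holds however the network was found. Call $F:[0,1]\to\mathbb R$ a **$\tau$-link** if $|\sigma(F(t))-T(t)|\le\tau$ for all $t$. Let $c_\tau$ be the infimum of $\Pi$ over two-layer networks that are $\tau$-links.

**Theorem 3.2.** *Under Assumption 3.1, fix $\Lambda<\infty$. Uniformly over all networks $f$, of any depth and width, that $\tau$-fit all pairs and satisfy $\bar\Pi(f)\le\Lambda$,*
$$\mathrm{err}(f)\le\tau+\big(\bar\Pi(f)^2-c_\tau^2v_*\big)_+^{1/2}+C\,\bar\Pi(f)\,\kappa^{1/4}+o_P(1).$$

**Intuition behind the results.** Take two training points with nearly the same signal and opposite labels. Let $r_1,r_0$ be the images of their noise under the suitably normalized first layer. Then
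$$\eta|r_1|^2+(1-\eta)|r_0|^2=\eta(1-\eta)|r_1-r_0|^2+|\eta r_1+(1-\eta)r_0|^2.\tag{2}$$
On average, the left side is at most about $\bar\Pi^2$. Fitting the segment between the two points forces $|r_1-r_0|\gtrsim c_\tau$, and this already uses up the minimal norm. So the last term must vanish.

The first layer is therefore blind to the noise in the mixture with weights $(\eta,1-\eta)$. In high dimension it is also blind to fresh noise. It cannot distinguish a test point from that mixture, and on that mixture Mixup has prescribed the output $\eta$.

### 3.3 Comparison with standard training

Let $h=\sigma^{-1}(1-\epsilon-\tau)$ and $V=|2\eta(z)-1|$. Define
$$\Psi(b)=\mathbb E\big|\sigma(bV)-\tfrac{1+V}2\big|,$$
extended by continuity to $b=\infty$.

**Theorem 3.3.** *Let Assumption 3.1 hold with $\kappa\to0$. Let $0<\eta<1$ almost surely, and let $L\ge2$. Then*
$$\hat f^{\rm std}(x)=h\,(2\eta(z)-1)+o_P(1),\qquad\mathrm{ECE}(\hat f^{\rm std})=\Psi(h)+o_P(1).$$
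*For any temperatures $t_n>0$, even data-dependent ones,*
$$\mathrm{ECE}(\hat f^{\rm std}/t_n)\ge\min_{b\in[0,\infty]}\Psi(b)-o_P(1).$$
*This minimum is positive unless $V$ almost surely takes at most one nonzero value.*

If $\eta\ne1/2$ almost surely, then $\Psi(h)$ tends to the Bayes error as $\epsilon+\tau\to0$. Thus a tighter fit drives standard training to complete over-confidence, while it drives the ECE of Mixup to zero. For example, take 20% flipped labels, $\epsilon=0$ and $\tau=0.01$. The limiting ECE is about $0.14$ without Mixup and at most $0.01$ with it.

### 3.4 Under-confidence for weak signals

The condition $s\to\infty$ cannot be dropped.

**Theorem 3.4.** *Let $z$ be uniform on $\{-1,1\}$, and let $L\ge2$, $\kappa\to0$ and $s\to s_\infty<\infty$. With $\theta=s_\infty/(1+s_\infty)$,*
$$\big|p_{\hat f^{\rm mix}}(x)-T\big(\theta\,\eta(z)+(1-\theta)\,\mathbb E\eta\big)\big|\le\tau+o_P(1).$$

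Taking $y=(1+z)/2$ and isotropic noise gives the Gaussian model of Zhang et al. (2022). There, for $\epsilon=0$ and $\tau<\theta/2$, the accuracy tends to one while the confidence stays within about $\tau$ of $(1+\theta)/2$.

## 4 Mixup Cross-Entropy with Weight Decay

Let $\mathcal D_\lambda$ be any fixed distribution with support $[0,1]$, such as $\mathrm{Beta}(\alpha,\beta)$. Let $\hat f_\rho^{\rm mix}$ minimize
$$\frac1{n^2}\sum_{i,j}\mathbb E_{\lambda\sim\mathcal D_\lambda}\,\mathrm{CE}\big(T(\tilde y_{ij}(\lambda)),\,p_f(\tilde x_{ij}(\lambda))\big)+\rho R(f)$$
over networks of depth $L$ and width $m$, where CE is the cross-entropy. Let $\hat f_\rho^{\rm std}$ minimize the same objective with $\lambda\equiv1$.

**Theorem 4.1.** *Let $\Omega$ be finite, let Assumptions 3.1 and 3.2 hold, and fix $\epsilon\in(0,1/2)$ and $L\ge4$. If $\rho n^{1/L}\to0$ and $m^4\rho n^{1/L}\to\infty$, then*
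$$\mathrm{err}(\hat f^{\rm mix}_\rho)\le C\kappa^{1/4}/\epsilon+o_P(1).$$
*For affine $\eta$, this holds for $L\ge2$ and without Assumption 3.2. If also $\kappa\to0$ and $0<\eta<1$, then $\hat f_\rho^{\rm std}$ satisfies the conclusions of Theorem 3.3 with $h=\sigma^{-1}(1-\epsilon)$.*

The map $T$ is known. So when $\kappa\to0$, the Mixup prediction $T^{-1}(p_f)$, clipped to $[0,1]$, has ECE tending to zero without any held-out data. The last sentence of the theorem shows that label smoothing alone does not achieve this.

## 5 Extension to Multiple Classes

Now let the labels be one-hot vectors in $\mathbb R^K$, and let $p_f=\mathrm{softmax}(f)$. Let $x=\mu_z+\xi$ with $\xi$ as before, where $z$ takes $M$ values with positive probabilities and $2\le M\le n$. Assume the centers $\mu_1,\dots,\mu_M$ are affinely independent. Let $s$ be $n$ times the smallest nonzero eigenvalue of $\mathrm{Cov}(\mu_z)$, and let $\eta(z)=\mathbb E[y\mid z]$. The distribution, including $M$, may vary with $n$.

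Let $\hat f^{(k)}$ minimize $R$ subject to $\|p_f(\tilde x)-\tilde y\|_\infty\le\tau$ for all convex combinations $(\tilde x,\tilde y)$ of at most $k$ examples.

**Theorem 5.1.** *Suppose each $\eta(z)$ has at most $k$ nonzero entries. Let $\kappa\le\kappa_0$, $L\ge2$, $\tau\in(0,1/2)$ and $m\ge K\lceil\tau^{-1}\log(2K/\tau)\rceil$. With probability tending to one the constraint is feasible, and every minimizer satisfies*
$$\mathbb E\|p_{\hat f^{(k)}}(x)-\eta(z)\|_\infty\le\tau+\frac{CK^{(L+1)/2}}{\tau}\big(\kappa^{1/4}+s^{-1/2}\big)+O_P\big(\sqrt{M/n}\big).$$

As in (1), the left side bounds the top-label ECE. Pairwise Mixup thus suffices when each cluster confuses at most two classes.

## 6 Conclusion and Discussion

In our model, norm minimization places each test point on a training mixture whose weights are the class probabilities. Mixup calibrates the network because it supplies the correct label there. Standard training lets the logit interpolate linearly instead. Its output is still monotone in $\eta$, so nonparametric recalibration on fresh data could repair it.

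Several questions remain open:

- Does gradient descent reach the near-minimal norm required by Theorem 3.2?
- What happens when $d<n$, so that the first layer cannot memorize linearly?
- Is Assumption 3.2 necessary when $\eta$ is not affine?
- Does Theorem 4.1 hold for infinite $\Omega$, or for $\epsilon=0$? Our proof covers neither case.
- Does pairwise mixing suffice when three or more classes overlap?

# Appendix

## A Technical Details

### A.1 Auxiliary lemmas

We use the following elementary facts. An affine map counts as a network of depth one.

- **Balancing.** By AM–GM, $R\ge L\Pi^{2/L}$. Rescaling the layers gives equality without changing the function. So a constrained minimizer of $R$ also minimizes $\Pi$.
- **Sums.** Stacking two balanced networks of depth $L\ge2$ represents their sum with $\Pi^{2/L}=\Pi_1^{2/L}+\Pi_2^{2/L}$.
- **Composition.** If $u$ has scalar output, then $F\circ u$ has depth $L_F+L_u-1$ and $\Pi=\Pi(F)\Pi(u)$.
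- **Adding depth.** On a bounded set, $f=(f+b)_+-b$ for large $b$. So a scalar network can be deepened there without changing $\Pi$.
- **Normal form.** Put $W=W_1\prod_{l\ge2}\|W_l\|_F$. Then $f(x)=G(Wx)$, where $G$ is 1-Lipschitz and $\|W\|_F=\Pi(f)$.

**Lemma A.1.** *Let $q\le n$ and $\kappa\le\kappa_0$. With probability at least $1-4e^{-n}$, the following hold with $\zeta=C\sqrt\kappa\le1/2$.*

*(a) Every matrix $W$ satisfies $\|WU\|_F^2+\sum_i|W\xi_i|^2\le(1+\zeta)\|W\|_F^2$.*

*(b) For all $B$ and $r_1,\dots,r_n$, some $W$ has $WU=B$, $W\xi_i=r_i$ and $(1-\zeta)\|W\|_F^2\le\|B\|_F^2+\sum_i|r_i|^2$.*

*Proof.* Let $X=[U,\xi_1,\dots,\xi_n]$. It suffices to show $\|X^\top X-I\|_{\rm op}\le\zeta$. Then (a) is immediate, and (b) holds with $W=[B,r_1,\dots,r_n](X^\top X)^{-1}X^\top$.

For a unit vector $e=(e_1,e_2)$, the variable $|Xe|^2-1$ has the law of
$$|e_2|^2(|\xi|^2-1)+2|e_2|\langle Ue_1,\xi\rangle .$$
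By Laurent and Massart (2000, Lemma 1), $\big||\xi|^2-1\big|\le2\sqrt t\|\Sigma\|_F+2t\|\Sigma\|_{\rm op}$ except with probability $2e^{-t}$. The second term is Gaussian with variance at most $4\|\Sigma\|_{\rm op}$. Also $\|\Sigma\|_F^2\le\|\Sigma\|_{\rm op}$. Take $t=6n$ and a union bound over a $1/4$-net of size at most $9^{2n}$. ∎

From now on we work on this event.

**Lemma A.2 (Cheap memorization).** *Let $s\to\infty$. Fix a bounded measurable $\eta_0$ on $\Omega$ and a scalar network $g$ on $\mathbb R^q$. There is a network $u$, of the same depth as $g$ and of bounded width, such that for all $i,j,\lambda$,*
$$u(\tilde x_{ij}(\lambda))=\tilde y_{ij}(\lambda)+g(\lambda z_i+(1-\lambda)z_j)-\lambda\eta_0(z_i)-(1-\lambda)\eta_0(z_j),$$
*and*
$$(1-\zeta)\bar\Pi(u)^2\le v_*+\mathbb E(\eta-\eta_0)^2+o_P(1).$$

*Proof.* Lemma A.1(b) with $B=I/a$ and $r_i=0$ gives a matrix $A$ with $Ax_i=z_i$ and $\|A\|_F^2\le2qn/s=o(n)$. With $B=0$, it gives a vector $w$ with $w^\top x_i=y_i-\eta_0(z_i)$. By the law of large numbers,
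$$(1-\zeta)|w|^2/n\le v_*+\mathbb E(\eta-\eta_0)^2+o_P(1).$$
Take $u(x)=w^\top x+g(Ax)$ on the convex hull of the inputs. The second summand has $\Pi=o(\sqrt n)$. Conclude by the sum rule, or by the triangle inequality if $g$ is affine. ∎

**Lemma A.3 (Depth does not make a link cheaper).**

*(a) Every univariate network $F$, of any depth, that is a $\tau$-link has $\Pi(F)\ge c_\tau$.*

*(b) Let $\epsilon>0$, $F_*=\sigma^{-1}\circ T$ and $c_0=2F_*'(1)-F_*'(1/2)\le2/\epsilon$. There are two-layer networks $F_m$ of width $m$ with $\Pi(F_m)\le c_0$ and $\sup_{[0,1]}|F_m-F_*|=O(m^{-2})$. Moreover, $\liminf_{\tau\to0}c_\tau\ge c_0$.*

*(c) We have $c_\tau\le4/(\epsilon+\tau)$. The infimum defining $c_\tau$ is unchanged if we require $|\sigma(F)-T|<\tau$ on $[0,1]$.*

*Proof.* Let $\psi$ be continuous and piecewise linear on $[0,1]$, with successive slopes $\beta_1,\dots,\beta_r$. Let $N(\psi)$ be half the total variation of the sequence $(0,\beta_1,\dots,\beta_r,0)$. This is a seminorm. If slopes $\beta,\beta',\beta''$ occur in this order, possibly on the same piece, then
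$$N(\psi)\ge\beta-\beta'+\beta''.\tag{3}$$

We claim that $N(\psi_+)\le N(\psi)$. Refine the pieces so that $\psi$ changes sign on none of them. Passing to $\psi_+$ sets the slopes to zero on each maximal run of pieces where $\psi\le0$. An interior run starts and ends at height zero, so it contains a nonnegative slope and a nonpositive slope. Hence a zero can be inserted into it without changing the variation. A run at either end is already adjacent to a zero. Deleting the original entries of each run cannot increase the variation, which proves the claim.

Apply the claim layer by layer, with Cauchy–Schwarz. Layer $l$ multiplies the Euclidean norm of the vector of $N$-values of the units by at most $\|W_l\|_F$. The input $t$ has $N=1$. Hence $N(F)\le\Pi(F)$ at every depth.

Call a piecewise linear function *S-shaped* if it is odd about $t=1/2$, and convex and nondecreasing on $[1/2,1]$. Let $\beta_-$ and $\beta_+$ be its first and last slopes on $[1/2,1]$. It can be written as
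$$\beta_-(t_+-\tfrac12)+\sum_j\alpha_j\big[(t-t_j)_+-(1-t_j-t)_+\big],\qquad\alpha_j\ge0,\quad\sum_j\alpha_j=\beta_+-\beta_-.$$
So it is a two-layer network with $\Pi=2\beta_+-\beta_-$.

(a) The admissible values of a link at each $t$ form an interval, and $T(1-t)=1-T(t)$. So $\bar F(t)=(F(t)-F(1-t))/2$ is a $\tau$-link, and $N(\bar F)\le N(F)$.

Let $\check F$ be the greatest convex minorant of $\bar F_+$ on $[1/2,1]$. The function $\sigma^{-1}(\max\{1/2,T-\tau\})$ is convex and lies below $\bar F_+$, hence below $\check F$. Also $\sigma(\check F)\le\sigma(\bar F_+)\le T+\tau$. Therefore the odd extension of $\check F$ is an S-shaped $\tau$-link, and its slopes satisfy $c_\tau\le2\beta_+-\beta_-$ and $\beta_+>0$.

The minorant touches $\bar F_+$ at the endpoints of each of its pieces. So $\bar F$ has a slope at least $\beta_+$ somewhere in the last piece, and the same slope at the mirror point. Since $\bar F(1/2)=0$ and $\bar F\le\bar F_+$, it has a slope at most $\beta_-$ somewhere in the first piece. If these pieces differ, (3) gives $N(\bar F)\ge2\beta_+-\beta_-$. If they coincide, then $N(\bar F)\ge\beta_+=2\beta_+-\beta_-$. Thus $\Pi(F)\ge c_\tau$.

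(b) Interpolate $F_*$ on a uniform grid with $2\lfloor m/2\rfloor$ intervals. The result is S-shaped, with $\beta_+\le F_*'(1)$ and $\beta_-\ge F_*'(1/2)$. This gives $F_m$.

As $\tau\to0$, all $\tau$-links converge uniformly to $F_*$. Difference quotients on short intervals at $0$, $1/2$ and $1$ then give slopes $\beta,\beta''\ge F_*'(1)-o(1)$ and $\beta'\le F_*'(1/2)+o(1)$. Now use (3).

(c) Apply (b) with smoothing $\epsilon+\tau/2$. This gives a link $F_0$ that satisfies the strict inequality and has $\Pi(F_0)\le4/(\epsilon+\tau)$. For any two-layer $\tau$-link $F$, the link $(1-\delta)F+\delta F_0$ is strict. It has $\Pi\le(1-\delta)\Pi(F)+\delta\Pi(F_0)$. Let $\delta\to0$. ∎

### A.2 Coupling a test point with a mixed training point

Let Assumption 3.1 hold, with $M=o(n)$ cells of diameter at most $\chi/\sqrt s$, where $\chi\to0$. For a cell $\nu$, let $\pi_\nu$ and $\hat\pi_\nu$ be its true and empirical probabilities. Let $\mu_\nu$ be the image under $aU$ of a fixed point of the cell.

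Given the sample, draw $\nu\sim\hat\pi$, and let $\hat\eta$ be the fraction of ones among the labels in that cell. Independently draw $I$ uniformly from the cell's examples with label 1, and $J$ uniformly from those with label 0. If a label is missing, draw that index from the whole cell. The mixed point $\tilde x=\tilde x_{IJ}(\hat\eta)$ then has mixed label $\hat\eta$.

Couple these draws with the test point so that $z$ lies in cell $\nu$, except with probability $\frac12\sum_\nu|\pi_\nu-\hat\pi_\nu|$. Over the sample, this probability has mean at most $\sqrt{M/n}\to0$.

The cell averages of $\eta$ converge to $\eta$ in $L^1$, because the diameters vanish and continuous functions are dense. The squared difference between $\hat\eta$ and its cell average has overall mean at most $M/(4n)$. Hence
$$\mathbb E|\hat\eta-\eta(z)|=o_P(1),\qquad\mathbb E[\hat\eta(1-\hat\eta)]=v_*+o_P(1).\tag{4}$$

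For a network in normal form, put
$$D=|W(x_I-x_J)|,\qquad\Delta=\mathbb E|W(\tilde x-\mu_\nu)|^2 .$$
Note that $D$ equals $\Pi$ of the univariate network $t\mapsto f(\tilde x_{IJ}(t))$.

**Lemma A.4.** *Uniformly over all networks with $\bar\Pi\le\Lambda$,*
$$\Delta+\mathbb E[\hat\eta(1-\hat\eta)D^2]\le(1+\zeta)\bar\Pi^2+o(1),\tag{5}$$
$$\mathbb E\min\{1,|f(x)-f(\tilde x)|\}\le\sqrt\Delta+\bar\Pi\sqrt\kappa+o_P(1).\tag{6}$$

*Proof.* Let $r_i=W(x_i-\mu_{\nu(i)})$, where $\nu(i)$ is the cell of $z_i$. Within a cell, $aWUz$ varies by at most $\bar\Pi\chi$. So Lemma A.1(a) gives
$$\frac1n\sum_i|r_i|^2\le\bar\Pi^2\big(\sqrt{1+\zeta}+\chi\big)^2.\tag{7}$$
The left side equals $\mathbb E[\hat\eta|r_I|^2+(1-\hat\eta)|r_J|^2]$, and (2) yields (5).

When $z$ lies in cell $\nu$,
$$|f(x)-f(\tilde x)|\le|W\xi|+\bar\Pi\chi+|W(\tilde x-\mu_\nu)| .$$
Since $\mathbb E|W\xi|^2\le\|\Sigma\|_{\rm op}\|W\|_F^2=\kappa\bar\Pi^2$, (6) follows. ∎

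### A.3 Proof of Theorem 3.2

If $0<\hat\eta<1$, then $t\mapsto f(\tilde x_{IJ}(t))$ is a $\tau$-link. Lemma A.3(a) gives $D\ge c_\tau$. By (4) and (5),
$$\Delta\le(1+\zeta)\bar\Pi^2-c_\tau^2v_*+o_P(1).$$
Also $|p_f(\tilde x)-T(\hat\eta)|\le\tau$, because $f$ fits the pair $(I,J)$. Therefore
$$\mathrm{err}(f)\le\tau+\mathbb E\min\{1,|f(x)-f(\tilde x)|\}+\mathbb E|\hat\eta-\eta(z)| .$$
Now apply (4) and (6), with $\zeta=C\sqrt\kappa$. ∎

### A.4 Proof of Theorem 3.1

Fix $\delta>0$. Choose a continuous $\eta_0$ on $\Omega$ with $\mathbb E(\eta-\eta_0)^2\le\delta$. By Lemma A.3(c), choose a strict two-layer link $F$ with $\Pi(F)\le c_\tau+\delta$. By compactness there is $\delta'>0$ such that
$$|\sigma(F(t'))-T(t)|\le\tau\quad\text{whenever }t\in[0,1]\text{ and }|t'-t|\le\delta'.$$

On the union of the chords of $\Omega$, define
$$\tilde\eta_0(\lambda z+(1-\lambda)z')=\lambda\eta_0(z)+(1-\lambda)\eta_0(z').$$
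Assumption 3.2 makes this well defined. It is continuous, because $(z,z',\lambda)\mapsto\lambda z+(1-\lambda)z'$ is a continuous surjection between compact Hausdorff spaces, hence a quotient map. By universal approximation, some two-layer network $g$ is within $\delta'$ of $\tilde\eta_0$ on this compact set.

Lemma A.2 now gives a two-layer network $u$ with $|u(\tilde x_{ij}(\lambda))-\tilde y_{ij}(\lambda)|\le\delta'$ for all $i,j,\lambda$. So $F\circ u$ $\tau$-fits all pairs. It has depth three and bounded width, and it can be deepened to depth $L$. Consequently
$$(1-\zeta)\bar\Pi(\hat f^{\rm mix})^2\le(c_\tau+\delta)^2(v_*+\delta)+o_P(1).$$
Since $\delta$ is arbitrary, $\bar\Pi(\hat f^{\rm mix})^2\le(1+2\zeta)c_\tau^2v_*+o_P(1)$. Theorem 3.2 and $c_\tau\le4/(\epsilon+\tau)$ finish the proof.

If $\eta$ is affine, take $g=\eta_0=\eta$. Then $u$ is affine, $F\circ u$ has depth two, and Assumption 3.2 is not used. ∎

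### A.5 Proof of Theorem 3.3

Write $f=\hat f^{\rm std}$. Apply Lemma A.2 with $\eta_0=g$ a two-layer network that is arbitrarily close to $\eta$ in $L^2$. Then $u(x_i)=y_i$, so $h(2u-1)$ is feasible.

By (4) and $0<\eta<1$, the variable $\hat\eta(1-\hat\eta)$ is bounded away from zero in probability. In particular, the chosen cell contains both labels with probability tending to one. Hence
$$\bar\Pi^2\le4h^2v_*+o_P(1),\qquad f(x_I)\ge h-o_P(1),\qquad f(x_J)\le-h+o_P(1).\tag{8}$$
The rest of the proof uses no other property of $f$.

By (8), $D\ge2h-o_P(1)$. By (4) and (5),
$$\Delta+\mathbb E[\hat\eta(1-\hat\eta)(D^2-4h^2)]\le o_P(1).$$
The negative part of the integrand is bounded and tends to zero. So $\Delta=o_P(1)$ and $D=2h+o_P(1)$. Since $G$ is 1-Lipschitz,
$$f(x_I)-(1-\hat\eta)D\le f(\tilde x)\le f(x_J)+\hat\eta D .$$
Moreover $f(x_I)-f(x_J)\le D$, which with (8) gives $f(x_I)\to h$ and $f(x_J)\to-h$. Both bounds therefore equal $h(2\hat\eta-1)+o_P(1)$. With (4) and (6), this proves the first claim. By (1), $\mathrm{ECE}(f)\le\Psi(h)+o_P(1)$.

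For the lower bounds, take any subsequence. Pass to a further subsequence along which, for almost every sample sequence, $f(x)-h(2\eta-1)\to0$ in probability over the test point. Fix such a sample sequence, and any subsequence along which $h/t_n\to b\in[0,\infty]$.

The confidence of $f/t_n$ determines $|f|$. So for continuous $\varphi$ with $|\varphi|\le1$ and $\varphi(0)=0$,
$$\mathrm{ECE}(f/t_n)\ge\mathbb E\Big[\varphi\big(\tfrac{|f|}h\big)\big(\mathbf 1\{\hat y=y\}-\sigma(\tfrac{|f|}{t_n})\big)\Big]\longrightarrow\mathbb E\Big[\varphi(V)\big(\tfrac{1+V}2-\sigma(bV)\big)\Big].$$
The supremum of the limit over $\varphi$ is $\Psi(b)$. This proves the bound for all temperatures, and $t_n=1$ gives $\mathrm{ECE}(f)\ge\Psi(h)-o_P(1)$.

Finally, $\Psi$ is continuous on $[0,\infty]$. If $\Psi(b)=0$, then $2\operatorname{artanh}(V)/V=b$ almost surely on $\{V>0\}$. This ratio is strictly increasing on $(0,1)$, so $V$ has at most one nonzero value. ∎

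### A.6 Proof of Theorem 3.4

For vectors $Z=(Z_1,\dots,Z_n)$, consider the ridge objective
$$Q_Z(B,b)=|B|^2+\sum_i|Z_i-az_iB-b|^2 .$$
Its optimal fitted values are $HZ$, where $H=\hat\theta P_1+(1-\hat\theta)P_0$. Here $P_1$ averages within each of the two clusters and $P_0$ averages over the whole sample. The weight is $\hat\theta=\hat s/(1+\hat s)$ with $\hat s=a^2\sum_i(z_i-\bar z)^2$, so $\hat\theta=\theta+o_P(1)$. The minimum value is
$$Q(Z)=\tfrac12\sum_{i,j}H_{ij}|Z_i-Z_j|^2 .$$

By Lemma A.1(b), some affine $u$ has $u(x_i)=y_i$ and $(1-\zeta)\Pi(u)^2\le Q(y)\le n$. Composing it with nearly optimal links gives $\Pi(\hat f^{\rm mix})^2\le c_\tau^2Q(y)+o_P(n)$.

Put $\hat f^{\rm mix}$ in normal form, and let $Z_i=Wx_i$. By Lemma A.3(a), $|Z_i-Z_j|\ge c_\tau$ whenever $y_i\ne y_j$. Use Lemma A.1(a) and expand $Q_Z$ about its minimizer:
$$(1+\zeta)\Pi^2\ge Q_Z(WU,0)\ge c_\tau^2Q(y)+\tfrac12\sum_{y_i=y_j}H_{ij}|Z_i-Z_j|^2+\sum_i|az_iWU-(HZ)_i|^2 .$$
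So both sums are $o_P(n)$.

For each $i$, independently draw one index with label 1 and one with label 0, with probabilities proportional to the $i$-th row of $H$. Mix them with weight $(Hy)_i$ to obtain $\tilde x^{(i)}$. An index of weight zero can be chosen arbitrarily. The mixed label is $(Hy)_i$, and $W\tilde x^{(i)}$ has mean $(HZ)_i$.

The variances of the vectors $W\tilde x^{(i)}$ sum to $\frac12\sum_{y_j=y_l}(H^2)_{jl}|Z_j-Z_l|^2$. Since $H^2=\hat\theta^2P_1+(1-\hat\theta^2)P_0\le2H$ entrywise, we obtain
$$\sum_i\mathbb E|W\tilde x^{(i)}-az_iWU|^2=o_P(n).$$
Each summand depends only on $z_i$, and each cluster contains about $n/2$ points. So every summand is $o_P(1)$.

Take $i$ with $z_i=z$. Since $W\xi=o_P(1)$, we have $f(x)=f(\tilde x^{(i)})+o_P(1)$. The prediction at $\tilde x^{(i)}$ is within $\tau$ of $T((Hy)_i)$. Finally, $(Hy)_i=\theta\eta(z)+(1-\theta)\mathbb E\eta+o_P(1)$. ∎

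### A.7 Proof of Theorem 4.1

**Step 1: an exact extension to chords.** Let $\tilde\eta$ be the extension of $\eta$ to chords, as in Section A.4. We construct a depth-three network $g$ equal to $\tilde\eta$ on all chords. If $\eta$ is affine, simply take $g=\eta$.

Let $g_0$ be a two-layer network equal to $\eta$ on the finite set $\Omega$. For a chord $e$ between distinct points, let $t_e$ be the affine coordinate of the orthogonal projection onto its line, with $t_e\in\{0,1\}$ at the endpoints. Let $d_e$ be the $\ell_1$ norm of the displacement from that projection.

Let $\psi_e(t)$ be the value of $\tilde\eta-g_0$ along $e$, extended by zero outside $[0,1]$. It is continuous and piecewise linear. With $\psi_e^\pm$ its positive and negative parts, set
$$g=g_0+\sum_e\big[(\psi_e^+(t_e)-\omega d_e)_+-(\psi_e^-(t_e)-\omega d_e)_+\big].$$

On $e$, the term indexed by $e$ equals $\psi_e$. On any other chord, $|\psi_e(t_e)|$ and $d_e$ are nonnegative and piecewise linear. By Assumption 3.2, the first vanishes wherever the second does. So $|\psi_e(t_e)|\le\omega d_e$ there for a large constant $\omega$, and the term is zero. Thus $g=\tilde\eta$ on all chords.

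**Step 2: loss and norm.** Subtracting a constant turns the cross-entropy term into a mean KL divergence $\mathcal L(f)$. Lemma A.2 with $\eta_0=\eta$ gives $u$ with $u(\tilde x_{ij}(\lambda))=\tilde y_{ij}(\lambda)$ exactly.

The KL divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. So $\mathcal L(F_m\circ u)=O(m^{-4})$ by Lemma A.3(b). Put $\bar\rho=L\rho n^{1/L}$. Comparing $f=\hat f_\rho^{\rm mix}$ with $F_m\circ u$ gives
$$\mathcal L(f)+\bar\rho\,\bar\Pi(f)^{2/L}\le O(m^{-4})+\bar\rho\Big(\frac{c_0^2v_*}{1-\zeta}+o_P(1)\Big)^{1/L}.$$
Since $\bar\rho\to0$ and $m^{-4}=o(\bar\rho)$, it follows that
$$\mathcal L(f)=o_P(1),\qquad\bar\Pi(f)^2\le(1+2\zeta)c_0^2v_*+o_P(1).$$

**Step 3: most relevant pairs are fitted.** Use the coupling of Section A.2 with singleton cells. With probability tending to one, every nonempty group of examples sharing a value of $(z,y)$ has size proportional to $n$. So each value of $(I,J)$ has probability $O(n^{-2})$.

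Hence the KL loss on the pair $(I,J)$ is $o_P(1)$. Also $\mathbb ED^2=O_P(1)$ by (7). The function
$$\lambda\mapsto p_f(\tilde x_{IJ}(\lambda))-T(\tilde y_{IJ}(\lambda))$$
is $(D+1)$-Lipschitz, and by Pinsker's inequality its $L^2(\mathcal D_\lambda)$ norm is $o_P(1)$. Since $\mathcal D_\lambda$ has full support, subintervals of any fixed length have mass bounded below. So the supremum norm of this function is $o_P(1)$.

By Lemma A.3(a) and (b), $D\ge c_0-o_P(1)$ on $\{0<\hat\eta<1\}$. Then (4) and (5) give $\Delta\le C\zeta c_0^2+o_P(1)$. Also $p_f(\tilde x)=T(\hat\eta)+o_P(1)$. The bound on $\mathrm{err}(f)$ follows from (4), (6) and $c_0\le2/\epsilon$.

**Step 4: no mixing.** Take $u$ from Lemma A.2 with $g=g_0$ and $\eta_0=\eta$. The network $h(2u-1)$ has zero KL loss on the unmixed sample. Comparing with it, $\hat f^{\rm std}_\rho$ has $\bar\Pi^2\le4h^2v_*+o_P(1)$ and mean KL loss $o_P(1)$. Each value of $I$ or $J$ has probability $O(1/n)$. So (8) holds, and Section A.5 applies. ∎

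### A.8 Proof of Theorem 5.1

Apply Lemma A.1 with $U$ an orthonormal basis of the span of the centers.

**Step 1: a norm bound.** By Lemma A.1(b), some matrix $Y$ has $Yx_i=y_i$ and $\|Y\|_F^2\le2n$. Let $\psi$ be the piecewise linear interpolant on $[0,1]$ of
$$t\mapsto\log\big(\tfrac\tau{2K}+(1-\tfrac\tau2)t\big),$$
with knots chosen so that this function rises by at most $\tau$ between knots. By concavity, $\psi(t)=\psi(1)-\sum_r\alpha_r(t_r-t)_+$ with $\alpha_r\ge0$ and $\sum_r\alpha_r\le2K/\tau$. At most $\lceil\tau^{-1}\log(2K/\tau)\rceil$ terms are needed.

Apply $\psi$ to each coordinate of $Yx$. On a mixed example, exact logarithms would give probabilities within $\tau/2$ of $\tilde y$. Softmax is $\frac12$-Lipschitz in $\ell_\infty$, so interpolation adds at most $\tau/2$. This network is therefore feasible.

Splitting each $\alpha_r$ evenly between the two layers gives $\Pi\le\sqrt K\,(2K/\tau)\sqrt{2n}$. Each further layer costs a factor $\sqrt K$. Hence
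$$\bar\Pi(\hat f^{(k)})\le3K^{(L+1)/2}/\tau .\tag{9}$$

**Step 2: resampling the first layer.** Put $\hat f^{(k)}$ in normal form. Let $r_i=W\xi_i$ and $\mathcal C=\|WU\|_F^2+\sum_i|r_i|^2$. Let cluster $\nu$ have probability $\pi_\nu$, size $n_\nu$ and label frequencies $\hat\eta_\nu$. Call it *good* if $n_\nu\ge n\pi_\nu/2$.

In each good cluster, choose a uniformly random representative for each label that occurs. Let $\iota(i)$ be the representative with the cluster and label of $i$. Let $\bar r_\nu$ be the average of $r_{\iota(i)}$ over the cluster. In the other clusters, set $\iota(i)=i$ and $\bar r_\nu=0$. Averaging over the representatives, define $Z=\sum_\nu n_\nu\mathbb E|\bar r_\nu|^2$. Then
$$\mathbb E\sum_i|r_{\iota(i)}-\bar r_{z_i}|^2=\sum_i|r_i|^2-Z ,\tag{10}$$
and in particular $Z\le\mathcal C$.

By affine independence, there are $\Gamma$ and $b'$ with $\Gamma\mu_\nu+b'=\bar r_\nu$ for all $\nu$, such that $\Gamma$ vanishes on the kernel of $\mathrm{Cov}(\mu_z)$. Then
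$$\frac sn\|\Gamma\|_F^2\le\operatorname{tr}\big(\Gamma\,\mathrm{Cov}(\mu_z)\,\Gamma^\top\big)\le\sum_\nu\pi_\nu|\bar r_\nu|^2,$$
so $\mathbb E\|\Gamma\|_F^2\le2Z/s$.

Lemma A.1(b) gives $W'$ with $W'U=(W+\Gamma)U$ and $W'\xi_i=r_{\iota(i)}-\bar r_{z_i}$. Define $\mathcal C'$ from $W'$ as $\mathcal C$ was defined from $W$. By construction,
$$W'x_i+b'=Wx_{\iota(i)} .$$
Since $\iota$ preserves labels, the network $G(W'x+b')$ is feasible. It differs from $\hat f^{(k)}$ only in the first layer, so minimality gives $\|W'\|_F\ge\|W\|_F$. By Lemma A.1, $\mathcal C'\ge(1-2\zeta)\mathcal C$.

On the other hand, (10) and Cauchy–Schwarz give
$$\mathbb E\,\mathcal C'\le\mathcal C-Z+2\sqrt{2\mathcal CZ/s}+2Z/s\le\mathcal C-Z/2+6\,\mathcal C/s .$$
Combining the two bounds,
$$Z\le(4\zeta+12/s)\,\mathcal C\le Cn\bar\Pi^2(\sqrt\kappa+1/s).\tag{11}$$

**Step 3: test points.** In a good cluster, mix the representatives with weights $\hat\eta_\nu$. This mixture has at most $k$ points, label $\hat\eta_\nu$, and first-layer image $W\mu_\nu+\bar r_\nu$. A test point of that cluster has image $W\mu_\nu+W\xi$. Therefore
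$$\mathbb E\|p_{\hat f^{(k)}}(x)-\eta(z)\|_\infty\le\tau+\bar\Pi\sqrt\kappa+\sqrt{2Z/n}+\sum_{\nu\text{ good}}\pi_\nu|\hat\eta_\nu-\eta(\nu)|+\sum_{\nu\text{ not good}}\pi_\nu .$$

Over the sample, the first sum has mean at most $\sum_\nu\sqrt{2\pi_\nu/n}\le\sqrt{2M/n}$. By the Chernoff bound, the second has mean at most $\sum_\nu\pi_\nu e^{-n\pi_\nu/8}\le3M/n$. Substituting (9) and (11) completes the proof. ∎
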